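# Oracle Inequalities for Linear Combinations of Small Area Means under Multivariate Global-Local Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multivariate global-local (GL) priors for small area estimation give each area one local scale, shared by all responses. They therefore seem to require that most areas have no random effect in any response. We show that this is unnecessary. We consider fixed numbers of responses and covariates, uniformly well-conditioned sampling covariance matrices, a flat regression prior, a polynomial-tailed local prior, and an inverse Wishart global prior with a Wishart hyperprior. When the sampling covariance matrices are proportional, the posterior mean satisfies a sparsity oracle inequality for every linear combination of the responses at once. Otherwise, the inequality holds under a compatibility condition that the full response vector always meets. A combination without random effects has bounded total risk, however large the effects are in other directions. If the effects and a design condition number are polynomial in the number $m$ of areas, a combination with $s\ge1$ nonzero effects has risk $O(s\log^2m)$. This becomes $O(s\log m)$ if those effects are $O(\sqrt{\log m})$, or if the sampling variances are doubled in the fit. We also show that separate univariate analyses cannot have these properties, and that the dependence on the size of the effects cannot be removed.

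## 1. Introduction

Most area-level methods in small area estimation descend from the model of Fay and Herriot [1], which adds a random effect to a regression prediction in each area. Datta et al. [2] asked whether these effects are needed at all, and Datta and Mandal [3] allowed them to be present in only some areas. Tang et al. [4] replaced this dichotomy with global-local (GL) shrinkage.

Ghosh et al. [5] extended the GL model to several responses, giving the random effect vector of area $i$ the covariance matrix $\lambda_i^2\Sigma$. They proved propriety of the posterior and bounded the shrinkage factor conditionally on $\Sigma$ and the regression coefficients. They assessed accuracy by simulation. A spatial extension is due to Nishina et al. [6].

One restriction noted in [5] is that all responses share $\lambda_i$. This matters because users examine differences and totals as well as individual responses. The incomes of owners and renters may both depart from the regression in every state, while their difference does so in only a few. The difference is then sparse, although no area has a zero effect vector. The analyst usually does not know which combinations are sparse, and must publish one table from which all of them will be computed.

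The objective of this paper is to show that one multivariate GL fit serves all these purposes. Suppose that the sampling covariance matrices are proportional and that the scale of the inverse Wishart prior in [5] receives a Wishart hyperprior. Fix any linear combination, and let $z_i$ be the absolute value of its true effect in area $i$, in standard error units. Under the conditions of Section 2, the standardized risk of the posterior mean for this combination, summed over areas, is at most

$$
C\Big\{1+\sum_{i=1}^m\min\big(z_i^2,\;z_i\sqrt L,\;L^2\big)\Big\}.
$$

Here $L$ is logarithmic in $m$, the largest effect and a design condition number. The other combinations enter only through $L$. The reason is that the global parameter is a matrix. The prior is almost unchanged when all the means are contracted in one direction, and Stein's lemma turns this property into a risk bound for that direction.

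Section 2 presents the model and an unconditional bound on the amount of shrinkage. Section 3 covers computation and local priors. The oracle inequalities are in Section 4, and two lower bounds are in Section 5. Section 6 contains final remarks. All proofs are in Appendix A.

Frequentist theory for the horseshoe [7] and related priors is well developed for one sequence of means [8–12]. There it gives sharper constants and logarithms than ours. Bhadra and Polson [13] carry that theory to the residuals of a univariate Fay–Herriot model. The multivariate results of Bai and Ghosh [14] and Zhang and Ghosh [15] concern total loss when most rows are zero. Closest in aim are Matsuda and Strawderman [16] and Matsuda [17], who treat all linear combinations at once. Their benchmarks are the direct estimator and linear shrinkage. We know of no earlier sparsity oracle inequality of this simultaneous kind for a GL prior.

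Our proofs use Stein's lemma [18]. Related posterior identities appear in Dalalyan et al. [19], and Jiang and Zhang [20] bound a Bayes correction by a log density ratio, as we do. The device of doubling the variance is due to Leung and Barron [21].

## 2. The Hierarchical Model

For $i=1,\dots,m$, with $m\ge2$, consider the model

$$
\begin{gathered}
y_i=\theta_i+e_i,\qquad \theta_i=Bx_i+u_i,\qquad e_i\sim N_k(0,V_i),\qquad \pi(B)=1,\\
u_i\mid\lambda_i,\Sigma\sim N_k(0,\lambda_i^2\Sigma),\qquad \log\lambda_i\overset{iid}{\sim}g,\\
\Sigma\mid\Psi\sim W^{-1}(\Psi,\nu_0),\qquad \Psi\sim W(\bar V,\nu_1),
\end{gathered}\tag{1}
$$

with the usual conditional independence. The $V_i$ are known, $\bar V=m^{-1}\sum_iV_i$, and $\nu_0,\nu_1>k-1$. The matrices $Y$, $\theta$, $e$ and $X$ have rows $y_i^\top$, $\theta_i^\top$, $e_i^\top$ and $x_i^\top$, and $X$ has full column rank $p$. The case $p=0$ is allowed.

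Model (1) differs from that of [5] only in the hyperprior on $\Psi$. Its posterior is proper by Theorem 1 of [5], which requires only proper priors for $\Sigma$ and the $\lambda_i$. We study $\hat\theta_i=E(\theta_i\mid Y)$.

After multiplying the responses by $\bar V^{-1/2}$, we may take $\bar V=I$. Integrating out $\Psi$ then gives the matrix-$F$ density [22]

$$
\pi(\Sigma)\propto|\Sigma|^{(\nu_1-k-1)/2}\,|I+\Sigma|^{-(\nu_0+\nu_1)/2}.\tag{2}
$$

Two conditions are assumed throughout.

* **(V)** The eigenvalues of every $V_i$ lie in $[1/\kappa,\kappa]$.
* **(P)** The density $g$ is positive and continuously differentiable. For some $\beta>0$, $|(\log g)'|\le1/\beta$ everywhere, and $\operatorname{sign}(\alpha)(\log g)'(\alpha)\le-\beta$ for $|\alpha|\ge1/\beta$.

The letter $C$ denotes constants that depend only on $k,p,\kappa,g,\nu_0,\nu_1$ and may change between occurrences. We write $\langle a,b\rangle_i=a^\top V_i^{-1}b$ and $\|a\|_i^2=\langle a,a\rangle_i$. An unsubscripted norm is Euclidean or Frobenius.

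The design enters through

$$
\chi=\sup_W\|X(X^\top WX)^{-1}X^\top W\|_{\rm op},
$$

where $W$ ranges over positive diagonal matrices, with $\chi=1$ if $p=0$. This number is finite [23], because every weighted least squares fit is a convex combination of exact fits to $p$ rows. If $X$ has integer entries bounded by $K$, Cramer's rule and Hadamard's inequality give $\chi\le\sqrt{mp}\,p^{p/2}K^p$. Thus $\log\chi=O(\log m)$ for covariates recorded to a fixed number of digits.

**Definition 1.** An orthogonal projection $P$ on $\mathbb R^k$ is *compatible* if it commutes with every $V_i$.

In the original units, a $q\times k$ matrix $H$ of linearly independent combinations corresponds to the projection onto the column space of $\bar V^{1/2}H^\top$. This projection is compatible exactly when the column space of $V_iH^\top$ does not depend on $i$. In that case $\|Pa\|_i^2$ corresponds to $(Ha)^\top(HV_iH^\top)^{-1}Ha$. There are three main cases.

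* If $V_i=V/n_i$ for some $n_i>0$, every set of combinations is compatible.
* If the $V_i$ are diagonal, every subset of the responses is compatible.
* The full vector, $P=I$, is always compatible.

Our first theorem holds for every data set, with all hyperparameters integrated out. Put $\eta=(B,\Sigma)$ and

$$
S(\eta)=\log\big(3+\|XB^\top\|+\|\Sigma\|+\|\Sigma^{-1}\|\big),\qquad 
\Lambda(Y)=\log\{m\chi(2+\|Y\|)\}.
$$

**Theorem 1.** *For every $Y$, every $\Delta\ge\Lambda(Y)$ and every $i$,*

$$
\Pr\{S(\eta)>C\Delta\mid Y\}\le e^{-\Delta},\qquad
\|y_i-\hat\theta_i\|_i^2\le E\big(\|y_i-\theta_i\|_i^2\mid Y\big)\le C\Lambda(Y).
$$

The proof is in Appendix A.1. In particular, no direct estimate is moved by more than $C\sqrt{\Lambda(Y)}$ standard errors.

## 3. Computation and Local Priors

The Gibbs sampler of [5] applies with one additional step,

$$
\Psi\mid\text{rest}\sim W\big((\Sigma^{-1}+\bar V^{-1})^{-1},\,\nu_0+\nu_1\big).
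$$

No hyperparameter has to be tuned to $m$, to the sparsity, or to the combinations of interest.

For the normal beta prime prior $\pi(\lambda^2)\propto(\lambda^2)^{a-1}(1+\lambda^2)^{-a-b}$,

$$
(\log g)'(\alpha)=\frac{2a-2be^{2\alpha}}{1+e^{2\alpha}}.
$$

Condition (P) therefore holds for all $a,b>0$. This covers the horseshoe, Strawderman–Berger and normal-exponential-gamma priors used in [5]. It excludes the Laplace prior.

## 4. Oracle Inequalities

We now treat the true means as fixed and arbitrary, and write $E_0$ for expectation under independent $y_i\sim N_k(\theta_i^0,V_i)$. Take any decomposition $\theta_i^0=B^0x_i+u_i^0$ and any compatible $P$ of rank $q\ge1$. Define

$$
\begin{gathered}
R_P(\theta^0)=E_0\sum_{i=1}^m\|P(\hat\theta_i-\theta_i^0)\|_i^2,\qquad z_i=\|Pu_i^0\|_i,\\
L=\log\Big\{m\chi\big(2+\max_i\|u_i^0\|\big)\Big\},\qquad D=q(p+\nu_1).
\end{gathered}
$$

The direct estimator has risk $mq$. The estimator $\hat\theta$ depends on neither $P$ nor $B^0$, and Theorems 2–4 hold for all such choices.

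**Theorem 2.** *Under (V) and (P), for every $\theta^0$ and every compatible $P$,*

$$
R_P(\theta^0)\le2D+\sum_{i=1}^m\min\big(z_i^2,\;Cz_i\sqrt L\big).\tag{3}
$$

*If all $z_i=0$, then $R_P(\theta^0)\le D$.*

The proof is in Appendix A.2.

**Example 1.** Suppose that one compatible combination follows the regression exactly. An analyst who knew this could fit it by weighted least squares, with total risk $p$. The GL estimator has total risk at most $p+\nu_1$, for every $m$ and all values of the effects in other directions. Up to the constant $\nu_1$, it obtains the gain sought by the preliminary test of [2], for every such combination at once.

Bound (3) grows linearly in a large $z_i$. Our main theorem caps this contribution.

**Theorem 3.** *Under (V) and (P), for every $\theta^0$ and every compatible $P$,*

$$
R_P(\theta^0)\le C\Big\{1+\sum_{i=1}^m\min\big(z_i^2,\;z_i\sqrt L,\;L^2\big)\Big\}.\tag{4}
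$$

The proof is in Appendix A.3. No minimum signal strength is required, and the areas with large effects may have high leverage.

The oracle inequality of Donoho and Johnstone [24] suggests a cap of order $L$. The next theorem attains it in two ways, both with leading constant one.

**Theorem 4.** *Assume (V) and (P), and let $P$ be compatible.*

*(a) Let $\hat\theta^*$ be the posterior mean computed with $2V_i$ in place of $V_i$ in the likelihood and the same prior. For every $\theta^0$, its risk under the true variances $V_i$ satisfies*

$$
R_P^*(\theta^0)\le CL+\sum_{i=1}^m\min(z_i^2,\;CL).
$$

*(b) For any set $J$ of areas, obtain $\theta^0(t)$ from $\theta^0$ by multiplying $Pu_i^0$ by $t$ for all $i\in J$. The unmodified posterior mean satisfies*

$$
\frac1{\log2}\int_1^2R_P\{\theta^0(t)\}\,\frac{dt}t\le2D+\sum_{i\notin J}z_i^2+C|J|L.
$$

The proof is in Appendix A.4.

**Example 2.** Let $V_i=I$, and suppose that $\chi$ and $\max_i\|u_i^0\|$ are bounded by a fixed power of $m$. Then $L\asymp\log m$. Fix $\epsilon>0$.

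For a single normal sequence with $s$ nonzero means, $1\le s\le m^{1-\epsilon}$, the minimax risk has order $s\log m$. This remains true if the means are bounded by $\sqrt{2\log m}$. Over the ball $\sum_iz_i^r\le\rho$, with $0<r<2$ and $(\log m)^{r/2}\le\rho\le m^{1-\epsilon}$, the order is $\rho(\log m)^{1-r/2}$ [25,26]. These lower bounds apply to any one combination here, even if $B^0$ and the orthogonal combinations are known.

By Theorem 2, $\hat\theta$ attains these orders in every direction for $1\le r<2$, and for sparse effects of size $O(\sqrt{\log m})$. For sparse effects of any polynomial size, Theorem 3 loses at most a factor $\log m$. By Theorem 4(a), $\hat\theta^*$ attains all these orders in every direction. The parameters $s$, $r$ and $\rho$ may vary with the direction.

**Example 3.** Let the $V_i$ be proportional. Suppose that in all but $s$ areas, $u_i^0$ belongs to an unknown subspace $F$, as in a factor model with exceptional areas. Every response may have a large effect in every area. Theorem 3 nevertheless gives risk $O(1+sL^2)$ for the part of the means orthogonal to $F$. Neither $F$ nor its dimension is supplied to the procedure.

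## 5. Lower Bounds

These guarantees cannot be obtained by analyzing the responses separately, whatever univariate method is used.

**Theorem 5.** *Let $k=2$ and $V_i=I$, and consider the means $\theta_i^0=(w_i,w_i)^\top$ with $w\in[-M,M]^m$. Suppose that each column of an estimator depends only on the corresponding column of $Y$. Then either its maximum risk for the contrast $(1,-1)/\sqrt2$ exceeds $m/32$, or its maximum risk for the first response is at least $mM^2/12$.*

On the same set, Theorems 2 and 1 bound these two risks of $\hat\theta$ by $p+\nu_1$ and $Cm\log\{m\chi(2+M)\}$, respectively.

The next theorem shows that $L$ cannot be replaced by $\log m$ in (3) or (4).

**Theorem 6.** *Let $k=2$, $p=0$ and $V_i=I$, and use the horseshoe local prior. Fix integers $n\ge4(\nu_1+1)$ and $m\ge1+32(\nu_1+2n+1)$. Put $\theta_i^0=(M,0)^\top$ for $i\le n$, put $\theta_m^0=(0,\tfrac12\sqrt{\log M})^\top$, and let the other means be zero. For all large $M$, the risk of $\hat\theta$ for the second response is at least $(\log M)/8$.*

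Thus the maximum risk of this estimator is infinite. Very large effects in the first response make $\Sigma$ nearly singular, which hides the single effect in the second. The tail robustness proved in [5] for fixed $\Sigma$ is therefore not uniform when $\Sigma$ is learned as in (1). Theorem 1 shows that the damage is at most logarithmic per area. Theorems 5 and 6 are proved in Appendices A.5 and A.6.

## 6. Final Remarks

Under (V) and (P), a shared local parameter does not force the responses to share a sparsity pattern. Each compatible combination is estimated at a rate governed by its own sparsity, and the other directions affect the bound only logarithmically.

We have not determined whether the cap $L^2$ in (4) can be reduced to $L$ for the unmodified posterior mean at every $\theta^0$. Theorem 4(b) gives this only on average over the amplitude of the large effects. We have not tracked how $C$ depends on $k$ and $p$. The results make no claim about incompatible combinations, a fixed inverse Wishart scale, or the coverage of credible sets.

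## Appendix A

Let $\Pi$ be the prior of $\eta$, let $f_{i\eta}$ be the density of $y_i$ given $\eta$, and put

$$
\mathcal M(Y)=\int\prod_if_{i\eta}(y_i)\,\Pi(d\eta).
$$

This is finite for every $Y$. The posterior of $\theta$ is therefore an exponential family with finite moments, and

$$
\nabla_{y_i}\log\mathcal M=V_i^{-1}(\hat\theta_i-y_i),\qquad 
\frac{\partial\hat\theta_i}{\partial y_i^\top}=\operatorname{Cov}(\theta_i\mid Y)V_i^{-1}.\tag{A1}
$$

Adding $XB^\top$ to $Y$ adds the same matrix to $\hat\theta$. We therefore take $B^0=0$ in the proofs of Theorems 2–4. Then $E_0\Lambda(Y)^2\le CL^2$. Note also that $m\le e^L$ and $L>1$.

### Appendix A.1. Proof of Theorem 1

*Step 1: the likelihood.* Let $\Sigma$ have eigenvalues $\sigma_j=e^{-2\gamma_j}$, in random order, and orthonormal eigenvectors $o_j$. Put $\alpha_i=\log\lambda_i$. We condition on the eigenvectors, which are independent of $(\alpha,\gamma)$ under the prior. Then $u_i=\sum_j\xi_{ij}o_j$, where the $\xi_{ij}$ are independent $N(0,e^{2t_{ij}})$ and $t_{ij}=\alpha_i-\gamma_j$.

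For an arbitrary array $t$, let $\ell(t)$ be the log likelihood with $B$ and the $\xi_{ij}$ integrated out. The conditional posterior mean $(\tilde B,\tilde\xi)$, with fitted means $\tilde\theta$, minimizes

$$
\sum_i\|y_i-\theta_i\|_i^2+\sum_{i,j}e^{-2t_{ij}}\xi_{ij}^2.
$$

Comparison with the value at zero gives $\|\tilde\theta\|\le2\kappa\|Y\|$. Each $X\tilde B^\top o_j$ is a weighted least squares fit to $\tilde\theta o_j$. Hence, uniformly in $t$,

$$
\|X\tilde B^\top\|\le2\kappa\chi\|Y\|,\qquad|\tilde\xi_{ij}|\le4\kappa\chi\|Y\|.\tag{A2}
$$

Fix $(i,j)$ and integrate out $B$ and all effects except $\xi_{ij}$. The resulting likelihood is either constant, in which case $\partial\ell/\partial t_{ij}=0$, or proportional to $\exp\{-(\xi_{ij}-\zeta)^2/(2v)\}$. Here $\zeta$ and $v$ do not depend on $t_{ij}$. Since integration reduces precision, $1/v\le o_j^\top V_i^{-1}o_j\le\kappa$.

As $t_{ij}\to\infty$, we have $\tilde\xi_{ij}\to\zeta$. Thus $|\zeta|\le4\kappa\chi\|Y\|$ by (A2). Moreover,

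$$
\frac{\partial\ell}{\partial t_{ij}}=\frac{e^{2t_{ij}}}{v+e^{2t_{ij}}}\Big(\frac{\zeta^2}{v+e^{2t_{ij}}}-1\Big).
$$

For $\Delta\ge C\Lambda(Y)$, it follows that

$$
\frac{\partial\ell}{\partial t_{ij}}\le0\ \text{ if }t_{ij}\ge\Delta,\qquad
\frac{\partial\ell}{\partial t_{ij}}\ge-\kappa e^{-2\Delta}\ \text{ if }t_{ij}\le-\Delta.\tag{A3}
$$

*Step 2: the scales.* Fix $c\ge0$ and one of the $m+k$ coordinates of $(\alpha,\gamma)$. Let $\mathcal G$ be the event that no $\gamma_j$ lies in $(c,c+4\Delta)$ and that the chosen coordinate exceeds $c+2\Delta$. Let $\Phi$ subtract $\Delta$ from every coordinate exceeding $c+2\Delta$.

On $\mathcal G$, each $t_{ij}$ changed by $\Phi$ either decreases within $[\Delta,\infty)$ or increases within $(-\infty,-\Delta]$. Hence (A3) gives

$$
\ell\circ\Phi\ge\ell-mk\kappa\Delta e^{-2\Delta}\ge\ell-1.\tag{A4}
$$

We next bound the image of the prior under $\Phi$. Decrease $\beta$, if necessary, so that $\beta\le\min(\nu_0,\nu_1)-k+1$. By (P), the image of the part of $g$ above $c+2\Delta$ has density at most $e^{-\beta\Delta}g$. The image of all of $g$ therefore has density at most $(1+e^{-\beta\Delta})g$.

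The density of $\gamma$ is proportional to

$$
\prod_j\sigma_j^{(\nu_1-k+1)/2}(1+\sigma_j)^{-(\nu_0+\nu_1)/2}\prod_{j<l}|\sigma_j-\sigma_l|.\tag{A5}
$$

On $\mathcal G$, the action of $\Phi$ on $\gamma$ is injective and preserves volume. Each moved eigenvalue is multiplied by $e^{2\Delta}$. Afterwards it is still at most $e^{-6\Delta}$, and at most $e^{-6\Delta}$ times any unmoved eigenvalue. So (A5) is multiplied by at least $C^{-1}e^{\beta\Delta}$ whenever some $\gamma_j$ moves.

The chosen coordinate always moves. Consequently, the image of the prior restricted to $\mathcal G$ is at most $C(1+e^{-\beta\Delta})^me^{-\beta\Delta}\le Ce^{-\beta\Delta}$ times the prior. Together with (A4), this gives $\Pr(\mathcal G\mid Y)\le Ce^{-\beta\Delta}$.

The mirror-image event, with the interval $(-c-4\Delta,-c)$ and a coordinate below $-c-2\Delta$, satisfies the same bound. Under the mirror-image map, each changed $t_{ij}$ again moves toward zero while staying outside $(-\Delta,\Delta)$. Also, replacing $\gamma$ by $-\gamma$ in (A5) only interchanges $\nu_0$ and $\nu_1$.

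Among $k+1$ disjoint intervals, at least one contains no $\gamma_j$. A union bound over $c=0,4\Delta,\dots,4k\Delta$, both signs and all coordinates gives

$$
\Pr\Big\{\max_{i,j}(|\alpha_i|,|\gamma_j|)>4(k+1)\Delta\;\Big|\;Y\Big\}\le e^{-\beta\Delta/2}.
$$

Given $Y$, $\lambda$ and $\Sigma$, the matrix $XB^\top$ is normal. Its mean satisfies (A2). Its covariance is that of a generalized least squares fit, and so is at most $\operatorname{diag}(V_i+\lambda_i^2\Sigma)$. Outside the displayed event, its second moment is therefore at most $e^{C\Delta}$. Markov's inequality and a rescaling of $\Delta$ prove the first assertion. In particular,

$$
E\{S(\eta)^2\mid Y\}\le C\Lambda(Y)^2.\tag{A6}
$$

*Step 3: the residuals.* Put $r=S(\eta)+\log(2+\|y\|)$. For $\alpha_i\in[2r,2r+1]$, the eigenvalues of $V_i+\lambda_i^2\Sigma$ lie between $e^{3r}$ and $Ce^{5r}$, and $g(\alpha_i)\ge e^{-Cr}$. Since $\|y-Bx_i\|\le2e^r$,

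$$
e^{-Cr}\le f_{i\eta}(y)\le C.\tag{A7}
$$

Jensen's inequality gives

$$
\exp\big\{\tfrac12E(\|y_i-\theta_i\|_i^2\mid y_i,\eta)\big\}
\le E\big(e^{\|y_i-\theta_i\|_i^2/2}\mid y_i,\eta\big)
=\frac{|2\pi V_i|^{-1/2}}{f_{i\eta}(y_i)}.
$$

Hence

$$
E(\|y_i-\theta_i\|_i^2\mid y_i,\eta)\le C\{S(\eta)+\log(2+\|y_i\|)\}.\tag{A8}
$$

Averaging over $\eta$ and using (A6) proves the second assertion. □

We record one consequence. Suppose that $Y$ and $Y'$ differ in $s$ rows. Apply Jensen's inequality, (A6) and (A7) to

$$
\frac{\mathcal M(Y')}{\mathcal M(Y)}=E\Big\{\prod_i\frac{f_{i\eta}(y_i')}{f_{i\eta}(y_i)}\;\Big|\;Y\Big\},
$$

and then interchange $Y$ and $Y'$. This yields

$$
|\log\mathcal M(Y')-\log\mathcal M(Y)|\le Cs\{\Lambda(Y)+\Lambda(Y')\}.\tag{A9}
$$

### Appendix A.2. Proof of Theorem 2

For $0<t\le1$, put $T_t=I-(1-t)P$ and $T_t\eta=(T_tB,T_t\Sigma T_t)$. The law of $\theta_i$ under $T_t\eta$ is the law of $T_t\theta_i$ under $\eta$.

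The image of Lebesgue measure on $B$ under this map is $t^{-qp}$ times Lebesgue measure. The measure $|\Sigma|^{-(k+1)/2}d\Sigma$ is invariant, and $|I+T_t^{-1}\Sigma T_t^{-1}|\ge|I+\Sigma|$. Thus the image of (2) is at most $t^{-q\nu_1}$ times (2). For every $Y$, therefore,

$$
\int\prod_if_{i,T_t\eta}(y_i)\,\Pi(d\eta)\le t^{-D}\mathcal M(Y).\tag{A10}
$$

With $t=1-h$, this says that

$$
E\Big[\exp\sum_i\Big\{h\langle\theta_i-y_i,P\theta_i\rangle_i-\frac{h^2}2\|P\theta_i\|_i^2\Big\}\;\Big|\;Y\Big]\le(1-h)^{-D}.
$$

Take logarithms, apply Jensen's inequality, divide by $h$, and let $h\downarrow0$. We obtain

$$
\sum_i\Big[\langle\hat\theta_i-y_i,P\hat\theta_i\rangle_i+\operatorname{tr}\{P\operatorname{Cov}(\theta_i\mid Y)V_i^{-1}\}\Big]\le D.
$$

By (A1) and Stein's lemma, the trace term has expectation $E_0\langle y_i-\theta_i^0,P\hat\theta_i\rangle_i$. Theorem 1 supplies the required integrability. Thus

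$$
\sum_iE_0\langle\hat\theta_i-\theta_i^0,P\hat\theta_i\rangle_i\le D.
$$

By compatibility, $P$ is an orthogonal projection for each inner product $\langle\cdot,\cdot\rangle_i$. Therefore

$$
R_P(\theta^0)\le D+\sum_i\langle\theta_i^0-E_0\hat\theta_i,P\theta_i^0\rangle_i.\tag{A11}
$$

This proves the assertion for the case in which all $z_i=0$.

In general, put $b_i=\|P(\theta_i^0-E_0\hat\theta_i)\|_i$. Then $R_P\le D+\sum_iz_ib_i$ and $\sum_ib_i^2\le R_P$, so

$$
R_P\le2D+\sum_i(2z_ib_i-b_i^2)\le2D+\sum_i\min(z_i^2,2z_ib_i).
$$

Since $\theta_i^0=E_0y_i$, Theorem 1 gives $b_i\le C\sqrt L$. This proves (3). □

### Appendix A.3. Proof of Theorem 3

We use (A10) with a finite step $h$ of order $1/L$. An area with a large effect loses at most $CL$ in log likelihood under this step. The following lemma shows that any other area tends to gain in proportion to its squared fitted value. Let $\phi$ be the standard normal density on $\mathbb R^q$.

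**Lemma A1.** *There is $\varepsilon\in(0,1/4]$, depending only on $q$, with the following property. Let $A\ge1$ and $h=\varepsilon/A^2$. Let $G$ be a probability measure on $\{\vartheta:\|\vartheta\|\le A\}$, and let $v\sim N_q(\mu,I)$ with $\|\mu\|\le A$. Define*

$$
F_t(v)=\log\int\phi(v-t\vartheta)\,G(d\vartheta),\qquad d_t(v)=v+\nabla F_t(v).
$$

*Then $U=F_1(v)-F_{1-h}(v)+h\|d_1(v)\|^2/16$ satisfies*

$$
Ee^U\le\exp\{h\|\mu\|^2+Ce^{-A^2/8}\}.
$$

**Proof.** In this proof, $t\in[1-h,1]$ and constants depend only on $q$. Write $r$ for any remainder of the form $Ce^{-A^2/8}$. Put $Q=E\|d_1(v)\|^2$ and $K=\{v:\|v-\mu\|\le A\}$, so that $\Pr(K^c)\le Ce^{-A^2/4}$.

Let $G_{t,v}$ be the probability measure proportional to $\phi(v-t\vartheta)G(d\vartheta)$. Its mean is $d_t(v)/t$. Let $\tau_t(v)$ be the trace of its covariance matrix, and put

$$
\bar\tau=\sup_t\tau_t,\qquad\bar d=\sup_t\|d_t-d_1\|.
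$$

Suppose that $v\in K$ and $\|v'-v\|\le1/A$. On the support of $G$, the exponents $tv^\top\vartheta-t^2\|\vartheta\|^2/2$ and $v'^\top\vartheta-\|\vartheta\|^2/2$ differ by at most $2$. Hence $G_{t,v}\le e^4G_{1,v'}$, and

$$
\operatorname{Var}_{t,v}(\vartheta_j)\le e^4\operatorname{Var}_{1,v'}(\vartheta_j)=e^4\,\partial_jd_{1j}(v').
$$

Let $\iota_j$ be the $j$th coordinate vector. Averaging over the segment from $v$ to $v+\iota_j/A$ gives

$$
\bar\tau(v)\le e^4A\sum_j\{d_{1j}(v+\iota_j/A)-d_{1j}(v)\}.
$$

On $K$ we also have $\phi(v-\mu)\le e^{3/2}\phi(v+\iota_j/A-\mu)$. Therefore

$$
E(\bar\tau^21_K)\le CA^2Q.\tag{A12}
$$

Next,

$$
\partial_t(d_t/t)=\operatorname{Cov}_{t,v}\big(\vartheta,\;v^\top\vartheta-t\|\vartheta\|^2\big).
$$

For $v\in K$, the second argument is $4A$-Lipschitz on the support of $G$. This covariance thus has norm at most $4A\tau_t$. It follows that $\bar d\le h(4A\bar\tau+\|d_1\|)$ on $K$, and

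$$
E(\bar d^{\,2}1_K)\le C\varepsilon^2Q.\tag{A13}
$$

Since $\bar d\le2A$ everywhere, for small $\varepsilon$ we obtain

$$
E\|d_t\|^2\ge Q/2-E\bar d^{\,2}\ge Q/4-r.
$$

Direct differentiation gives

$$
-t\,\partial_tF_t=\|d_t\|^2+t^2\tau_t-v^\top d_t,\qquad\operatorname{div}d_t=t^2\tau_t.\tag{A14}
$$

By Stein's lemma,

$$
E(-t\,\partial_tF_t)=E(d_t-\mu)^\top d_t\ge\tfrac12E\|d_t\|^2-\tfrac12\|\mu\|^2.
$$

Integrating in $t$ and using $1\le1/t\le2$ yields

$$
EU\le-hQ/16+h\|\mu\|^2+r.
$$

On $K$, (A14) also gives $|U|\le Ch(A\|d_1\|+A\bar d+\bar\tau)$. By (A12) and (A13),

$$
E(U^21_K)\le Ch^2A^2Q=C\varepsilon hQ.
$$

Finally, $|\partial_tF_t|\le A(\|v\|+A)$ everywhere, so $|U|\le\varepsilon(\|v\|/A+2)$. Hence $|U|\le1$ on $K$, and the Cauchy–Schwarz inequality gives $E(e^{|U|}1_{K^c})\le r$. Using $e^U\le1+U+U^2$ on $K$, we obtain

$$
Ee^U\le1+h\|\mu\|^2-(1/16-C\varepsilon)hQ+r.
$$

Choose $\varepsilon$ so that $C\varepsilon\le1/16$. □

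**Proof of Theorem 3.** Put

$$
J=\{i:z_i^2>L\},\qquad\Gamma=\sum_i\min(z_i^2,z_i\sqrt L,L^2).
$$

If every $z_i\le L^{3/2}$, Theorem 2 gives the result. Otherwise $\Gamma\ge L^2$, so it suffices to prove $R_P\le C(\Gamma+L^2)$.

*Step 1: reduction.* Choose orthonormal coordinates in which $P$ selects the last $q$ entries. Every $V_i$ is then block diagonal. Denote the two blocks of a vector by superscripts $(1)$ and $(2)$, the first block being empty if $q=k$. Put

$$
v_i=V_{i,22}^{-1/2}y_i^{(2)},\qquad\vartheta_i=V_{i,22}^{-1/2}\theta_i^{(2)},\qquad d_{i\eta}=E(\vartheta_i\mid y_i,\eta).
$$

Under the true law, the $v_i$ are independent $N_q(\mu_i,I)$ with $\|\mu_i\|=z_i$. They are also independent of $Y^{(1)}$.

Let $G_{i\eta}$ be the law of $\vartheta_i$ given $y_i^{(1)}$ and $\eta$ under the model. Let $f^{(1)}_{i\eta}\le C$ be the density of $y_i^{(1)}$. Then

$$
f_{i,T_t\eta}(y_i)=f^{(1)}_{i\eta}(y_i^{(1)})\,|V_{i,22}|^{-1/2}\int\phi(v_i-t\vartheta)\,G_{i\eta}(d\vartheta).\tag{A15}
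$$

Choose $C_0$ so that $\mathcal E=\{\max_i\|e_i\|_i^2\le C_0L\}$ has probability at least $1-e^{-4L}$. On $\mathcal E$ we have $\Lambda(Y)\le CL$. By Theorem 1, we can choose $C_1$ so that the deterministic set $\mathcal A=\{\eta:S(\eta)\le C_1L\}$ satisfies

$$
\Pr(\eta\notin\mathcal A\mid Y)\le e^{-2L}\quad\text{on }\mathcal E.
$$

For $t\in[3/4,1]$ we have $S(T_t\eta)\le S(\eta)+C$. On $\mathcal E$, (A7) therefore gives

$$
e^{-CL}\le f_{i,T_t\eta}(y_i)\le C\qquad(\eta\in\mathcal A,\ 3/4\le t\le1).\tag{A16}
$$

Set $A=C_2\sqrt L$, with $C_2$ chosen below, and $h=\varepsilon/A^2$. Define

$$
Z_i(\eta)=\log\frac{f_{i,T_{1-h}\eta}(y_i)}{f_{i\eta}(y_i)},\qquad
\mathcal U(\eta)=\sum_{i\notin J}\Big\{\frac h{16}\|d_{i\eta}\|^2-Z_i(\eta)\Big\}.
$$

*Step 2: a uniform bound on $\mathcal U$.* Let $\widetilde{\mathcal U}(\eta)$ be the same sum, computed after conditioning each $G_{i\eta}$ on $\{\|\vartheta\|\le A\}$.

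For large $C_2$, on $\mathcal E$ we have $\|v_i\|\le A/4$ for all $i\notin J$. If $\|\vartheta\|>A$ and $t\in[3/4,1]$, then $\|v_i-t\vartheta\|\ge\|\vartheta\|/2$, so

$$
(1+\|\vartheta\|)\,\phi(v_i-t\vartheta)\le Ce^{-A^2/16}.
$$

By (A16), the integral in (A15) is at least $e^{-CL}$, with $C$ independent of $C_2$. For large $C_2$, truncation therefore changes each $Z_i$ and $d_{i\eta}$, $i\notin J$, by at most $e^{-3L}$. Thus $|\mathcal U-\widetilde{\mathcal U}|\le C$ on $\mathcal E$, uniformly over $\mathcal A$.

Now condition on $Y^{(1)}$. For each fixed $\eta$, independence and Lemma A1 give

$$
E_0\exp\widetilde{\mathcal U}(\eta)\le C\exp\Big(h\sum_{i\notin J}z_i^2\Big)\le Ce^{h\Gamma}.\tag{A17}
$$

In the norm $\|XB^\top\|+\|\Sigma\|$, the set $\mathcal A$ lies in a ball of radius $e^{C_1L}$ and dimension $kp+k(k+1)/2$. For any fixed $C_3$, it contains a deterministic net of mesh $e^{-C_3L}$ with at most $e^{CL}$ points.

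Move $\eta$ to its nearest net point. The mean $Bx_i$ changes by at most $e^{-C_3L}$. In the positive definite order, $V_i+\lambda^2\Sigma$ changes by a factor within $1\pm e^{(C_1-C_3)L}$, uniformly in $\lambda$. These covariance matrices are at least $I/\kappa$. The corresponding normal densities and their gradients therefore change uniformly by at most $Ce^{(C_1-C_3)L}$. So do $f_{i\eta}$, $\nabla f_{i\eta}$ and, by the same argument, $f_{i,T_{1-h}\eta}$.

Since $E(\theta_i\mid y_i,\eta)=y_i+V_i\nabla f_{i\eta}/f_{i\eta}$, (A16) shows that $\mathcal U$ changes by at most one on $\mathcal E$ when $C_3$ is large. Apply Markov's inequality to (A17) and take a union bound over the net. On an event $\mathcal E_1\subset\mathcal E$ of probability at least $1-2e^{-4L}$, we obtain

$$
\frac h{16}\sum_{i\notin J}\|d_{i\eta}\|^2\le\sum_{i\notin J}Z_i(\eta)+h\Gamma+CL\qquad\text{for all }\eta\in\mathcal A.\tag{A18}
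$$

*Step 3: the posterior mean of the likelihood gain.* On $\mathcal E$, (A10) and Jensen's inequality give

$$
E\Big\{\sum_{i=1}^mZ_i(\eta)\;\Big|\;Y,\ \eta\in\mathcal A\Big\}\le\log\{2(1-h)^{-D}\}\le C.
$$

Let $i\in J$ and $\eta\in\mathcal A$. By (A16), $-Z_i\le CL$. We also have $\|Py_i\|_i\le Cz_i$ on $\mathcal E$. Jensen's inequality and (A8) therefore give

$$
-Z_i\le E\Big\{h\langle y_i-\theta_i,P\theta_i\rangle_i+\frac{h^2}2\|P\theta_i\|_i^2\;\Big|\;y_i,\eta\Big\}\le C(hz_i\sqrt L+h^2z_i^2).
$$

Use this bound when $z_i\le L^{3/2}$, and the bound $CL$ otherwise. Since $h\asymp1/L$, we obtain $-Z_i\le Ch\min(z_i\sqrt L,L^2)$. Hence

$$
E\Big\{\sum_{i\notin J}Z_i(\eta)\;\Big|\;Y,\ \eta\in\mathcal A\Big\}\le C+Ch\Gamma.\tag{A19}
$$

*Step 4: the risk.* On $\mathcal E$, (A8) gives $\|d_{i\eta}\|^2\le C\{S(\eta)+L\}$ for all $\eta$ and all $i\notin J$. By (A6) and the Cauchy–Schwarz inequality, the set $\mathcal A^c$ contributes at most $CmLe^{-L}\le CL$ to the posterior mean of $\sum_{i\notin J}\|d_{i\eta}\|^2$.

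Combining this with (A18) and (A19), on $\mathcal E_1$ we have

$$
\sum_{i\notin J}\|P\hat\theta_i\|_i^2\le E\Big(\sum_{i\notin J}\|d_{i\eta}\|^2\;\Big|\;Y\Big)\le C(\Gamma+L^2).
$$

Since $\sum_{i\notin J}z_i^2\le\Gamma$, the loss over these areas obeys a bound of the same form.

By Theorem 1, the areas in $J$ have total risk at most $C|J|L\le C\Gamma$. The same theorem bounds the second moment of the total loss by $Cm^2L^2$. The event $\mathcal E_1^c$ therefore contributes at most $CmLe^{-2L}\le C$ to the risk. □

### Appendix A.4. Proof of Theorem 4

(a) Stars denote quantities computed with the doubled variances. The proofs of Theorem 1, (A9) and (A10) remain valid with $2\kappa$ in place of $\kappa$.

Since $\partial\hat\theta_i^*/\partial y_i^\top=\tfrac12\operatorname{Cov}^*(\theta_i\mid Y)V_i^{-1}$, Stein's unbiased risk formula becomes, as in [21],

$$
R_P^*=E_0E^*\Big\{\sum_i\|P(y_i-\theta_i)\|_i^2\;\Big|\;Y\Big\}-mq.\tag{A20}
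$$

For any set $J$, obtain $Y'$ from $Y$ by subtracting $P\theta_i^0$ from $y_i$ for each $i\in J$. Jensen's inequality and (A10), applied at $Y'$, give

$$
\frac14E^*\Big[\sum_i\big\{\|P(y_i-\theta_i)\|_i^2-\|P(y_i'-t\theta_i)\|_i^2\big\}\;\Big|\;Y\Big]
\le-D\log t+\log\frac{\mathcal M^*(Y')}{\mathcal M^*(Y)}.
$$

The terms involving $I-P$ have canceled. We also have

$$
\|P(y_i'-t\theta_i)\|_i^2\le(1+t)\|Py_i'\|_i^2+2t\|P\theta_i\|_i^2.
$$

By Theorem 1, the expected sums of both squared norms on the right are at most $e^{CL}$. Take $t=e^{-CL}$ with this constant. Since $E_0\sum_i\|Py_i'\|_i^2=mq+\sum_{i\notin J}z_i^2$, (A9) and (A20) yield

$$
R_P^*\le\sum_{i\notin J}z_i^2+C(|J|+1)L.
$$

Minimizing over $J$ proves (a).

(b) Put $K(t)=-E\log\mathcal M\{\theta^0(t)+e\}$, where the expectation is over the sampling errors. By (A1), the terms with $i\in J$ in (A11), evaluated at $\theta^0(t)$, sum to $tK'(t)$. Theorem 1 justifies differentiation under the expectation.

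The remaining terms sum to at most $\frac12\sum_{i\notin J}z_i^2+\frac12R_P\{\theta^0(t)\}$. Therefore

$$
R_P\{\theta^0(t)\}\le2D+\sum_{i\notin J}z_i^2+2tK'(t).
$$

Divide by $t$ and integrate over $[1,2]$. By (A9), $K(2)-K(1)\le C|J|L$, which proves (b). □

### Appendix A.5. Proof of Theorem 5

Suppose that the contrast risk is at most $m/32$ throughout the cube. We may also assume that the risk for the first response is bounded there.

Let $\mu_i(w)$ and $s_i(w)$ be the mean and standard deviation of the estimate of $\theta_{i1}^0$. The two columns of the estimator are independent, so the contrast risk is at least $\frac12\sum_is_i^2$. It follows that $\sum_is_i\le m/4$.

The derivative $\partial\mu_i/\partial w_i$ is the covariance of this estimate with $y_{i1}$, and is therefore at most $s_i$. For $w$ uniform on the cube, integration by parts gives

$$
E\sum_iw_i\mu_i(w)=E\sum_i\frac{M^2-w_i^2}2\,\frac{\partial\mu_i}{\partial w_i}\le\frac{mM^2}8.
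$$

The average squared bias is thus at least $mM^2/3-mM^2/4=mM^2/12$. □

### Appendix A.6. Proof of Theorem 6

Here $M\to\infty$, and the positive constants $c$ and $C$ may also depend on $m$. The $\lambda_i$ are standard half-Cauchy. Fix $K$ so that $\max_i\|e_i\|\le K$ with probability at least $3/4$, and work on this event. Write $f_\Sigma$ for $f_{i\eta}$, and put $\mathcal L(\Sigma)=\prod_{i<m}f_\Sigma(y_i)$.

Consider the set on which $\Sigma_{11}\in[1,2]$, $M^2\Sigma_{22}\in[1,2]$ and $M|\Sigma_{12}|\le1/2$. By (2), its prior probability is at least $cM^{-\nu_1}$. On this set, restricting to $\lambda_i\in[M,2M]$ gives $f_\Sigma(y_i)\ge cM^{-2}$ for $i\le n$. Restricting to $\lambda_i\le1$ gives $f_\Sigma(y_i)\ge c$ for $n<i<m$. Hence

$$
\int\mathcal L\,d\Pi\ge cM^{-\nu_1-2n}.\tag{A21}
$$

Suppose first that $\|\Sigma\|_{\rm op}>M^{1/8}$. Since $E\lambda^{-1/2}<\infty$,

$$
f_\Sigma\le E(1+\lambda^2\|\Sigma\|_{\rm op})^{-1/2}\le C\|\Sigma\|_{\rm op}^{-1/4}.
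$$

Thus $\mathcal L\le CM^{-(m-1)/32}$.

Suppose next that $\|\Sigma\|_{\rm op}\le M^{1/8}$ and $\Sigma_{22}>1/M$, and take $i\le n$. The values $\lambda_i\le M^{7/8}$ contribute at most $\exp(-cM^{1/8})$ to $f_\Sigma(y_i)$. For larger $\lambda_i$, the density of $y_{i2}$ is at most $M^{1/2}/\lambda_i$.

The conditional mean of $y_{i1}$ given $y_{i2}$ has absolute value at most $K(\Sigma_{11}/\Sigma_{22})^{1/2}\le KM^{9/16}$. The observed $y_{i1}$ is at least $M/2$ from this mean. Its conditional density is therefore at most $C/M$, whatever the conditional variance. It follows that

$$
f_\Sigma(y_i)\le e^{-cM^{1/8}}+CM^{-1/2}\int_{M^{7/8}}^\infty\lambda^{-3}\,d\lambda\le CM^{-9/4},
$$

and so $\mathcal L\le CM^{-9n/4}$.

Compare these two bounds with (A21). By the choice of $n$ and $m$, the posterior based on the first $m-1$ areas assigns probability $1-O(1/M)$ to

$$
\{\|\Sigma\|_{\rm op}\le M^{1/8},\ \Sigma_{22}\le1/M\}.
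$$

On this set,

$$
\Pr(|\theta_{m2}|>1\mid\Sigma)\le E\min(1,\lambda^2/M)\le CM^{-1/2}.
$$

Restricting to $\lambda_m\le1$ also gives

$$
f_\Sigma(y_m)\ge cM^{-1/8}e^{-\|y_m\|^2/2}=M^{-1/4-o(1)}.
$$

The sampling density is bounded, so Bayes' formula yields $\Pr(|\theta_{m2}|>1\mid Y)\le M^{-1/4+o(1)}$.

Theorem 1 gives $E(\theta_{m2}^2\mid Y)\le C\log M$. The Cauchy–Schwarz inequality now shows that $|\hat\theta_{m2}|\le2$ for large $M$. The risk is therefore at least $\frac34(\frac12\sqrt{\log M}-2)^2$, which eventually exceeds $(\log M)/8$. □

## References

1. Fay, R.E.; Herriot, R.A. Estimates of income for small places: An application of James–Stein procedures to census data. *J. Am. Stat. Assoc.* **1979**, 74, 269–277.
2. Datta, G.S.; Hall, P.; Mandal, A. Model selection by testing for the presence of small-area effects, and application to area-level data. *J. Am. Stat. Assoc.* **2011**, 106, 362–374.
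3. Datta, G.S.; Mandal, A. Small area estimation with uncertain random effects. *J. Am. Stat. Assoc.* **2015**, 110, 1735–1744.
4. Tang, X.; Ghosh, M.; Ha, N.S.; Sedransk, J. Modeling random effects using global–local shrinkage priors in small area estimation. *J. Am. Stat. Assoc.* **2018**, 113, 1476–1489.
5. Ghosh, T.; Ghosh, M.; Maples, J.J.; Tang, X. Multivariate global-local priors for small area estimation. *Stats* **2022**, 5, 673–688.
6. Nishina, S.; Onizuka, T.; Hashimoto, S. Global-local shrinkage priors for modeling random effects in multivariate spatial small area estimation. arXiv:2601.14752.
7. Carvalho, C.M.; Polson, N.G.; Scott, J.G. The horseshoe estimator for sparse signals. *Biometrika* **2010**, 97, 465–480.
8. van der Pas, S.L.; Kleijn, B.J.K.; van der Vaart, A.W. The horseshoe estimator: Posterior concentration around nearly black vectors. arXiv:1404.0202.
9. Ghosh, P.; Chakrabarti, A. Asymptotic minimaxity, optimal posterior concentration and asymptotic Bayes optimality of horseshoe-type priors under sparsity. arXiv:1510.01307.
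10. van der Pas, S.; Szabó, B.; van der Vaart, A. Adaptive posterior contraction rates for the horseshoe. arXiv:1702.03698.
11. Song, Q. Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307.
12. Wakayama, T. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
13. Bhadra, D.; Polson, N.G. Horseshoe priors for spatial small area estimation: Regular variation, tail robustness, and deep learning. arXiv:2606.30659.
14. Bai, R.; Ghosh, M. High-dimensional multivariate posterior consistency under global-local shrinkage priors. arXiv:1711.07635.
15. Zhang, R.; Ghosh, M. Ultra high-dimensional multivariate posterior contraction rate under shrinkage priors. arXiv:1904.04417.
16. Matsuda, T.; Strawderman, W.E. Estimation under matrix quadratic loss and matrix superharmonicity. arXiv:2005.12479.
17. Matsuda, T. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
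18. Stein, C.M. Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* **1981**, 9, 1135–1151.
19. Dalalyan, A.S.; Grappin, E.; Paris, Q. On the exponentially weighted aggregate with the Laplace prior. *Ann. Stat.* **2018**, 46, 2452–2478.
20. Jiang, W.; Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Stat.* **2009**, 37, 1647–1684.
21. Leung, G.; Barron, A.R. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory* **2006**, 52, 3396–3410.
22. Mulder, J.; Pericchi, L.R. The matrix-F prior for estimating and testing covariance matrices. *Bayesian Anal.* **2018**, 13, 1193–1214.
23. Stewart, G.W. On scaled projections and pseudoinverses. *Linear Algebra Appl.* **1989**, 112, 189–193.
24. Donoho, D.L.; Johnstone, I.M. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **1994**, 81, 425–455.
25. Donoho, D.L.; Johnstone, I.M.; Hoch, J.C.; Stern, A.S. Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* **1992**, 54, 41–81.
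26. Donoho, D.L.; Johnstone, I.M. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Relat. Fields* **1994**, 99, 277–303.
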